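# Sharp Stability Thresholds for Linearized Spreading over Sparse Time-Varying Networks with Heavy-Tailed Contact Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ogura and Preciado gave sufficient conditions for almost sure stability of the linearized SIS model over networks with independently switching edges. Their conditions allow non-exponential contact durations but do not depend on them, and the margin they require grows with the number of nodes $n$. We determine how far this margin can be reduced for undirected networks with bounded expected degree, independent Poisson contact arrivals, and heavy-tailed durations of finite mean. Our tail assumption covers power-law, lognormal and heavy-tailed Weibull laws. We find the critical recovery rate up to a factor $1+o(1)$, both for the homogeneous network and for the worst network in the class. For the homogeneous network with infection rate $\beta$ and duration tail $t^{-\alpha}$, $\alpha>1$, it is asymptotic to
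$$\beta\sqrt{\frac{\log n}{(1+(\alpha-1)\vartheta)\log\log n}},$$
where $\vartheta=1$, $3/4$ or $1/2$ according as the mean degree is below, equal to or above one. For Weibull durations, the power of $\log n$ itself jumps at mean degree one. The lower bounds concern the linearized model, not the exact SIS process.

## 1 Introduction

A standard way to decide whether an infection can persist in a network is to linearize the dynamics at the disease-free state. In a static network, the answer is then given by the largest adjacency eigenvalue [2]. In a time-varying network, it is given by the growth rate of a product of matrices [3], which is rarely known explicitly.

Ogura and Preciado [1] bounded this growth rate when the edges are independent aggregated Markov processes. They were motivated by measurements showing that contact durations are far from exponential [4]. Their argument bounds the growth rate by the expected largest eigenvalue of a snapshot, and estimates that eigenvalue by matrix concentration. For a homogeneous network of bounded mean degree, their condition needs a recovery rate of order at least $\log n/\log\log n$. The eigenvalue asymptotics of Krivelevich and Sudakov [5] reduce this to $\sqrt{\log n/\log\log n}$, which is the limit of the snapshot argument. Neither bound sees the contact durations. Neither shows that the recovery rate must grow at all when the duration law is fixed.

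Other work treats different models. Speidel et al. [6] studied the linearized model when the whole graph switches at regular intervals. Onaga et al. [7] found transitions caused by concurrent contacts in the activity-driven model. For the exact SIS process, see [8] on static random graphs and [9] on graphs with Markovian edges. We know of no earlier asymptotic formula for the linearized threshold under heavy-tailed durations.

In this paper, we give such a formula for undirected networks of bounded expected degree whose contacts arrive as independent Poisson processes. We assume that durations have finite mean and that the logarithm of their size-biased tail is regularly varying with index in $[0,1)$. First, we find the threshold of the homogeneous network. It diverges for every such law, whereas the aggregated static network predicts a bounded threshold. Second, we prove a stability condition for all networks with given bounds on contact rates and duration tails. Third, we construct a network for which this condition is asymptotically necessary.

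The threshold results from a balance between growth in rare dense spots and the loss incurred in travelling between them. This picture is familiar from the parabolic Anderson model [10], where path expansions have also been used to prove finiteness of Lyapunov exponents in dynamic potentials on lattices [11]. We borrow that viewpoint, together with the separation of high-degree nodes used in [5]. The main new step is to apply the eigenvalue bound of [1] locally along each infection path, and to prove that no path can meet too many long contacts.

Section 2 defines the model. Section 3 states the results, and Section 4 evaluates them for specific laws. Section 5 contains the proofs.

## 2 Preliminaries and Problem Statement

### 2.1 Notation

Throughout, $N=\log n$. Limits are taken as $n\to\infty$ with all model parameters fixed. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. The letters $c$ and $C$ denote positive constants, and $\|\cdot\|$ is the spectral norm.

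A positive function $f$ is *regularly varying with index $\gamma$* if $f(ut)/f(t)\to u^\gamma$ as $t\to\infty$ for each $u>0$. The convergence is then locally uniform in $u$. Moreover, for every $\eta>0$ there is $l_0$ such that $f(l)/f(t)\ge\frac12(l/t)^{\gamma+\eta}$ for $l_0\le l\le t$ (Potter's bound). See [12, Section 1.5].

We also use the Mecke formula [13, Chapter 4]: the expected sum of a nonnegative function over tuples of distinct points of a Poisson process is its integral against the product of the intensity measures.

### 2.2 Linearized Spreading

Let $\mathcal G$ be a stationary ergodic graph process with symmetric adjacency matrix $A(t)$. As in [1], consider
$$\Sigma:\quad \dot p(t)=(\beta A(t)-\delta I)p(t),$$
with infection rate $\beta>0$ and recovery rate $\delta>0$. Its solution bounds the infection probabilities of the exact SIS process from above.

Let $\Phi(t,s)$ be the transition matrix of $\dot p=\beta A(t)p$, and write $\Phi(t)=\Phi(t,0)$. By the subadditive ergodic theorem [14],
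$$\lambda(\mathcal G)=\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\|$$
exists and is almost surely constant. The system $\Sigma$ is almost surely exponentially stable if and only if $\delta>\lambda(\mathcal G)$, and its decay rate is then $\delta-\lambda(\mathcal G)$. We call $\lambda(\mathcal G)$ the *critical recovery rate*.

The norm of $\Phi$ is submultiplicative, and its diagonal entries are supermultiplicative and at least one. Hence, for every node $o$ and every $W>0$,
$$W^{-1}E[\log\Phi_{oo}(W)]\le\lambda(\mathcal G)\le W^{-1}E[\log\|\Phi(W)\|].\tag{1}$$

### 2.3 Contact Networks

**Definition 2.1.** In a *contact network*, each pair $\{i,j\}$ carries an independent Poisson process on $\mathbb R\times(0,\infty)$ with intensity $q_{ij}\,ds\,F_{ij}(dl)$, where $F_{ij}$ is a probability law. A point $(s,l)$ is a *contact* of duration $l$, active during $[s,s+l]$. We set $A_{ij}(t)=1$ if some contact of the pair is active at time $t$, and $A_{ij}(t)=0$ otherwise.

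Fix $\nu>0$ and a random duration $L>0$ with law $F$ and finite mean. Put
$$d=\nu E[L],\qquad \psi(t)=-\log\frac{E[L;\,L\ge t]}{E[L]}.$$
Thus $e^{-\psi}$ is the tail of the duration of a contact in progress. The following is assumed throughout.

**Assumption 2.2.** The function $\psi$ is finite and regularly varying with index $\gamma\in[0,1)$.

Let $\mathcal N_n$ be the class of contact networks on $n$ nodes such that, for all $i$ and $t\ge0$,
$$\sum_jq_{ij}\le\nu,\qquad \sum_jq_{ij}\int_{[t,\infty)}l\,F_{ij}(dl)\le d\,e^{-\psi(t)}.\tag{2}$$
In particular, expected degrees are at most $d$. Two members of $\mathcal N_n$, both with $F_{ij}=F$, will be important.

- The *homogeneous network* $\mathcal G_n^{(1)}$ has $q_{ij}=\nu/n$. Its snapshots are Erdős–Rényi graphs with mean degree tending to $d$.
- The *household network* $\mathcal G_n^{(2)}$ has $\lfloor nN^{-11}\rfloor$ disjoint households of $\lceil\sqrt N\rceil$ nodes each. The other nodes are *ordinary*. The rate is $\nu/(2\lceil\sqrt N\rceil)$ within a household, $\nu/(2n)$ between a household member and an ordinary node, $\nu/n$ between ordinary nodes, and zero otherwise.

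### 2.4 Problem Statement

We seek the asymptotic values of $\lambda(\mathcal G_n^{(1)})$ and of $\sup_{\mathcal G\in\mathcal N_n}\lambda(\mathcal G)$. The second quantity is the best possible stability threshold that uses only the bounds (2).

## 3 Sharp Stability Thresholds

For $\lambda\ge3$, define
$$\tau(\lambda)=\begin{cases}(1-d)/\nu,&d<1,\\ \sqrt{\log\lambda/(\nu\lambda)},&d=1,\\ \log\lambda/(\lambda\log d),&d>1.\end{cases}$$
Let $c_\gamma=\frac14\gamma^\gamma(2-\gamma)^{2-\gamma}$, with $c_0=1$. For $\chi\in\{1,2\}$, put
$$\Lambda_\chi(n)=\inf\Big\{\lambda\ge3:\ \lambda^2\big(\log N+\chi\,\psi(N\tau(\lambda))\big)\ge\chi^2c_\gamma\beta^2N\Big\}.\tag{3}$$

**Theorem 3.1.** Under Assumption 2.2, $\lambda(\mathcal G_n^{(1)})\sim\Lambda_1(n)$.

**Theorem 3.2.** Under Assumption 2.2,
$$\sup_{\mathcal G\in\mathcal N_n}\lambda(\mathcal G)\sim\lambda(\mathcal G_n^{(2)})\sim\Lambda_2(n).$$
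Thus, for fixed $\epsilon>0$ and large $n$, the condition $\delta>(1+\epsilon)\Lambda_2(n)$ makes $\Sigma$ almost surely exponentially stable over every network in $\mathcal N_n$. The system is unstable over $\mathcal G_n^{(2)}$ if $\delta<(1-\epsilon)\Lambda_2(n)$.

*Proof.* See Subsection 5.2 for the upper bounds and Subsection 5.3 for the lower bounds. ∎

Formula (3) can be read as follows. A star with $k$ edges that lasts for time $T$ is present somewhere in the homogeneous network when $k(\log N+\psi(T))$ is below $N$. It amplifies the infection at rate $\beta\sqrt k$. Reaching the next such star costs the equivalent of $N\tau$ time units without growth. Maximizing $\beta\sqrt k\,T/(T+N\tau)$ gives $\Lambda_1$. In the worst case, cliques replace stars.

**Remark 3.3.** By monotonicity, the stability condition in Theorem 3.2 also holds for node-dependent rates, with $\beta=\max_i\beta_i$ and $\delta=\min_i\delta_i$.

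**Remark 3.4.** The asymptotics of $\mathcal G_n^{(1)}$ and $\mathcal G_n^{(2)}$ are also attained within the aggregated-Markovian edge-independent class of [1]. Each edge of a contact network is an alternating renewal process with exponential off-times. Its on-time law can be approximated, weakly and in mean, by phase-type laws [15, Section III.4], which make the edge an irreducible aggregated Markov process. The stationary edge processes then converge in law in $L^1[0,W]$. Our proofs estimate only the outer terms of (1), which are expectations of bounded continuous functionals of these processes. Hence sufficiently accurate approximations obey the same asymptotics. The number of phases may depend on $n$.

## 4 Examples

On $\mathcal G_n^{(1)}$, the aggregated static network predicts a critical recovery rate tending to $\beta d$. The condition of [1, Theorem 3.5] requires
$$\delta/\beta>\kappa_{1,\Delta_3}^{-1}(1)\sim N/\log N,$$
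in the notation of that paper. Its underlying criterion $\delta>\beta E\|A(0)\|$ [1, Proposition 5.7] requires $\delta/\beta\ge(1-o(1))\sqrt{N/\log N}$, since $\|A(0)\|/\sqrt{N/\log N}\to1$ in probability [5, Corollary 1.2].

We compare these values with (3). Let $\vartheta=1,\ 3/4,\ 1/2$ for $d<1$, $d=1$, $d>1$, respectively. If $\gamma=0$, then $\Lambda_\chi=N^{1/2+o(1)}$ and $N\tau(\Lambda_\chi)=N^{\vartheta+o(1)}$.

**Example 4.1 (Power laws).** If $\Pr(L>t)=t^{-\alpha+o(1)}$ with $\alpha>1$, then $\psi(t)\sim(\alpha-1)\log t$, and
$$\Lambda_\chi(n)\sim\chi\beta\sqrt{\frac{\log n}{(1+\chi(\alpha-1)\vartheta)\log\log n}}.$$
The requirement in [1, Theorem 3.5] can therefore be reduced to the order of its square root, and no further. Speeding up the network by any fixed factor changes neither $\alpha$ nor $d$, and so leaves this leading term unchanged.

**Example 4.2 (Lognormal laws).** If $\log L$ is normal with variance $\varsigma^2$, then $\psi(t)\sim(\log t)^2/(2\varsigma^2)$, and
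$$\Lambda_\chi(n)\sim\frac{\beta\varsigma\sqrt{2\chi\log n}}{\vartheta\log\log n}.$$

**Example 4.3 (Weibull laws).** If $\Pr(L>t)=e^{-t^\gamma}$ with $0<\gamma<1$, then $\psi(t)\sim t^\gamma$, and
$$\Lambda_\chi(n)\asymp\begin{cases}N^{(1-\gamma)/2},&d<1,\\ \big(N^{2-2\gamma}/\log^\gamma N\big)^{1/(4-\gamma)},&d=1,\\ \big(N^{1-\gamma}/\log^\gamma N\big)^{1/(2-\gamma)},&d>1.\end{cases}$$
For $\gamma=1/2$, the exponents of $\log n$ are $1/4$, $2/7$ and $1/3$. The snapshot criterion is now conservative by a power of $\log n$.

In every case the ratio of the true threshold to the aggregated prediction diverges. Thus the observation in [1] that aggregation becomes more accurate as the network grows does not extend to this sparse regime.

## 5 Proofs of Main Results

Fix $\chi\in\{1,2\}$, and write $\Lambda=\Lambda_\chi(n)$ and $\tau=\tau(\Lambda)$. All inequalities are asserted for sufficiently large $n$.

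### 5.1 The Scale $\Lambda$

**Lemma 5.1.** We have $N^{(1-\gamma)/2-o(1)}\le\Lambda\le\sqrt N$ and $c\sqrt N\le N\tau\le CN$. For each fixed $u>0$,
$$\log N+\chi\psi(uN\tau)\sim u^\gamma\chi^2c_\gamma\beta^2N/\Lambda^2.\tag{4}$$

*Proof.* The value $\lambda=\sqrt N$ satisfies the inequality in (3). Since $c/\lambda\le\tau(\lambda)\le C$ and $\psi(CN)=N^{\gamma+o(1)}$, the stated bounds follow.

The inequality in (3) fails below $\Lambda$ and holds at points arbitrarily close to $\Lambda$. Continuity of $\tau(\cdot)$ and local uniformity of regular variation give (4) for $u=1$. The general case follows because either $\gamma=0$, or $\log N=o(\psi(N\tau))$. ∎

### 5.2 Upper Bounds

The network is $\mathcal G_n^{(1)}$ if $\chi=1$, and an arbitrary member of $\mathcal N_n$ if $\chi=2$. All estimates are uniform in that member. Fix $K>1$. We show that $\lambda(\mathcal G)\le(K+o(1))\Lambda$.

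Choose $\epsilon\in(0,1/2)$ with $K(1-\epsilon)^3>1$. Let $\zeta=\epsilon$ if $\gamma=0$, and $\zeta=1-\epsilon$ if $\gamma>0$. Set
$$W=\lceil N^2\rceil,\qquad T=\zeta N\tau/K,\qquad D=\big\lceil(\Lambda^{1-\zeta}/\log^2N)^{2/\chi}\big\rceil,\qquad D_0=D\log N,$$
$$\phi(l)=\log D+\psi(l),\qquad x=\log(d+\nu\tau),\qquad z=e^{\zeta\Lambda\tau x}.$$
Note that $D\ge N^c$. In each of the three cases defining $\tau$, we have $0\le\Lambda\tau x\le\log\Lambda+o(1)$. Hence $1\le z\le2\Lambda^\zeta$.

If $\gamma=0$, then $\chi\log D\sim(1-\epsilon)\log N$. If $\gamma>0$, then $(\zeta/K)^\gamma\ge(1-\epsilon)/K$ and $\log N=o(\psi(T))$. In both cases, (4) gives
$$\frac{\chi c_\gamma\beta^2N}{\phi(T)}\le\frac{(1+o(1))K\Lambda^2}{1-\epsilon}.\tag{5}$$

#### A local eigenvalue bound

We consider only contacts that meet $[0,W]$. They form the *window graph*.

Let $\mathcal E_1$ be the event that each node has at most $N$ contacts meeting each interval $[j,j+1]$, $0\le j<W$. These counts are Poisson with mean at most $d+\nu$. So $\mathcal E_1$ fails with probability smaller than any power of $1/n$.

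If $\chi=1$, the contacts meeting $[j,j+1]$ form an Erdős–Rényi graph with edge probability $p\le(d+\nu)/n$. Let $\mathcal E_2$ be the event that, in each of these graphs, no node lies on two triangles and every set of $s$ nodes spans at most $rs$ edges. Here $r$ is a large constant. For one graph, the first property fails with probability $O(1/n)$, by counting subgraphs with one more edge than nodes. The second fails with probability at most
$$\sum_{s\le n}\binom ns\binom{\binom s2}{rs}p^{rs}\le\sum_{s\le n}\Big(\frac s{2n}\Big)^s=O(1/n).$$
So $\mathcal E_2$ fails with probability $O(W/n)$. If $\chi=2$, let $\mathcal E_2$ be the sure event. We work on $\mathcal E_1\cap\mathcal E_2$.

At time $t$, a node is *heavy* if it has at least $D_0$ active contacts. An edge is *heavy* if it has a heavy end, and *light* otherwise. Write $A(t)=G(t)+H(t)$ for the light and heavy parts.

The light graph has degrees below $D_0$, so $\|G(t)\|\le D_0$. If $\chi=1$, repeatedly deleting a node of minimum degree orients it with out-degrees at most $2r$. The oriented adjacency matrix has norm at most $\sqrt{2rD_0}$, so $\|G(t)\|\le2\sqrt{2rD_0}$. In both cases,
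$$\|G(t)\|\le\rho\quad\text{for a deterministic $\rho$ with } z\rho=o(\Lambda).\tag{6}$$

Let $k_v$ be the degree of $v$ in $H(t)$, and define
$$h(v,t)=\Big(\sum_wH_{vw}(t)k_w\Big)^{1/2}.$$
Thus $h(v,t)=0$ exactly when $v$ has no heavy edge. For a real vector $y$, sum the inequality $2y_vy_w\le y_v^2\sqrt{k_w/k_v}+y_w^2\sqrt{k_v/k_w}$ over heavy edges and apply the Cauchy–Schwarz inequality. This gives
$$y^\top H(t)y\le\sum_vh(v,t)y_v^2.\tag{7}$$

Let $\mathcal C(v,t)$ be the set of active contacts at heavy nodes within distance two of $v$ in the snapshot. The sum $h(v,t)^2$ counts edges carrying such contacts. It counts an edge twice only if that edge forms a triangle with $v$. Hence $h^2\le2|\mathcal C|$ in general, and $h^2\le|\mathcal C|+1$ if $\chi=1$. Since $h>0$ implies $|\mathcal C|\ge D_0$,
$$h(v,t)^2\le(1+o(1))\chi|\mathcal C(v,t)|.\tag{8}$$

#### The contacts that one walk can meet

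A *walk* $X$ is a right-continuous node-valued path on a closed subinterval of $[0,W]$, possibly a single instant. It has finitely many jumps, each along an active contact. Let $\ell(X)$ be its number of jumps along light edges. Let $W_0(X)$ be the amount of time for which $h(X_t,t)=0$.

A *bundle* is a set of $D$ contacts that share a node, its *center*, and are active at a common time in $[0,W]$. The walk *sees* the bundle if, at some time $t$, all these contacts are active and the center is within distance two of $X_t$ in the snapshot. Write $l_e$ for the duration of a contact $e$.

**Lemma 5.2.** Outside an event of probability $o(1/N)$, the following holds on $\mathcal E_1$. Let $X$ be any walk with at most $N^4$ jumps. Let $S$ be the union of a maximal family of disjoint bundles seen by $X$. Then
$$(1-\epsilon)\sum_{e\in S}\phi(l_e)\le N+x\,\ell(X)+W_0(X)/\tau.\tag{9}$$

*Proof.* We define weighted witnesses, bound their total weight, and then extract a witness from the walk.

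*Step 1: weights.* Give a bundle $B$ the weight $\prod_{e\in B}e^{(1-\epsilon)\phi(l_e)}$. By (2), for every node $i$,
$$\sum_jq_{ij}\int l\,e^{(1-\epsilon)\psi(l)}F_{ij}(dl)\le d\Big(1+\int_0^\infty(1-\epsilon)e^{-\epsilon s}ds\Big)=d/\epsilon.$$
Hence the weighted intensity of contacts at one node that meet a given unit interval is at most
$$\mu=D^{1-\epsilon}\big(\nu e^{\psi(1)}+2d/\epsilon\big).$$
To specify a bundle touching a given node, choose a unit interval, a contact at that node, one of its ends as center, and $D-1$ further contacts. The resulting weighted intensity is at most
$$2W\mu^D/(D-1)!\le e^{-D}.$$

A *link* is a path of contacts divided into three consecutive parts, any of which may be empty. The first and last parts have at most four contacts each. The middle part $e_1,\dots,e_k$ has $k\le N^4$ and comes with a time $t_0\in[0,W]\cap N^{-1}\mathbb Z$. We require that $e_j$ be active at time
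$$t_j=\max\{t_{j-1},\ \text{start of }e_j\}.$$
The weight of the link is $\exp(1-xk-(t_k-t_0)/\tau)$.

Given $t_{j-1}$, the contact $e_j$ is either already active, with intensity at most $d$, or starts at $t_{j-1}+s$, with intensity at most $\nu\,ds$. Each middle contact therefore contributes at most
$$e^{-x}\Big(d+\nu\int_0^\infty e^{-s/\tau}ds\Big)=1.$$
Each other contact contributes at most $d+\nu W$. Summing over $t_0$ and the lengths of the parts, links from a given node have weighted intensity $N^{O(1)}$.

A *witness* is a sequence $B_1,P_2,B_2,\dots,P_m,B_m$ of bundles and links that share no contact and have at most $N^{14}$ nodes in total. Each link $P_i$ starts at a node of an earlier piece and ends at a node of $B_i$. The weight of a witness is the product of the weights of its pieces.

Apply the Mecke formula, integrating the last piece first. The expected total weight of all witnesses is at most
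$$ne^{-D}\sum_{m\ge1}\big(N^{O(1)}e^{-D}\big)^{m-1}\le2ne^{-D}.$$
Outside an event of probability $2e^{-D}=o(1/N)$, every witness thus has weight at most $n$.

*Step 2: routes.* We may assume $S\ne\emptyset$. Let $U$ be the set of ends of contacts in $S$. Let $U^+$ be the set of nodes within distance two of $U$ in the window graph.

By maximality, at each time $t$, every node within distance two of $X_t$ has fewer than $D$ active contacts outside $S$. Every heavy node within that distance therefore lies in $U$. Consequently, $X_t\notin U^+$ implies $h(X_t,t)=0$, and every jump to a node outside $U^+$ is light.

For $v\in U^+$, fix a nearest node $\pi(v)\in U$ and a shortest path to it. Let $v_1,v_2,\dots$ be the successive visits of $X$ to $U^+$. We define two kinds of directed routes.

- A *long route* runs from $\pi(v_i)$ to $v_i$, follows $X$ to $v_{i+1}$, and continues to $\pi(v_{i+1})$. Its interior avoids $U$. Its middle part consists of the jumps with both ends outside $U^+$. At most three contacts precede this part, and at most three follow it.
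- For each bundle of the family, choose a visited node $v$ from which it is seen. A *short route* of at most four contacts runs from $\pi(v)$ through $v$ to the center.

The center of every bundle can be reached from $\pi(v_1)$ by concatenating routes.

*Step 3: extraction.* Start with a bundle touching $\pi(v_1)$. Let $Z$ be the node set of the pieces chosen so far. If a remaining bundle touches $Z$, add it with an empty link.

Otherwise, all nodes of the remaining bundles lie in $U\setminus Z$, so some route starts in $Z$ and ends in $U\setminus Z$. Take its portion from its last node in $Z$ to the next node in $U$, and erase loops. Each contact of this path has an end outside $Z$, and none has both ends in $U\setminus Z$. So the path shares no contact with an earlier piece or a remaining bundle. Add it as a link, together with a remaining bundle touching its last node.

Continue until all bundles have been added. A long route is used at most once, since its end then belongs to $Z$. All nodes used are within distance three of the walk in the window graph, whose degrees are at most $NW$. There are therefore at most $N^{14}$ of them, and we have a witness.

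For a link taken from a long route, let $t_0$ be the beginning of the corresponding excursion outside $U^+$, rounded down to the grid. Inductively, each $t_j$ is no later than the time at which $X$ crosses $e_j$. So $e_j$ is active at $t_j$, and $t_k-t_0$ exceeds the length of the excursion by at most $1/N\le\tau$. The excursions are disjoint, $h$ vanishes on them, and their jumps are light. The weight of the witness is therefore at least
$$\exp\Big((1-\epsilon)\sum_{e\in S}\phi(l_e)-x\,\ell(X)-W_0(X)/\tau\Big).$$
This is at most $n$, which proves (9). ∎

#### From durations to growth

Put $\kappa=(\gamma/(2-\gamma))^\gamma$, with $\kappa=1$ if $\gamma=0$. Let $a=(1-\gamma)\kappa$ and $b=(2-\gamma)\kappa$. Since $y-1\le y^2/4$, for $R\ge0$ we have
$$a+bR=\kappa\big((2-\gamma)(1+R)-1\big)\le c_\gamma(1+R)^2.\tag{10}$$

**Lemma 5.3.** For all $l>0$, we have $\phi(l)(a+bT/l)\ge(1-\epsilon)\phi(T)$.

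*Proof.* Write $l=uT$ and $f_n(u)=\phi(uT)/\phi(T)$. Then $f_n(u)\to u^\gamma$ locally uniformly. We have $u^\gamma(a+b/u)\ge1$. This is clear for $\gamma=0$. Otherwise it is the weighted arithmetic–geometric mean inequality
$$(1-\gamma)y^\gamma+\gamma y^{\gamma-1}\ge1\quad\text{at }y=u\gamma/(2-\gamma).$$
This proves the claim for $u$ in compact subsets of $(0,\infty)$.

For large $u$, use the monotonicity of $f_n$ and the fact that $au^\gamma\ge1$ eventually. For small $u$ with $l\ge l_0$, Potter's bound gives $f_n(u)/u\ge\frac12u^{-(1-\gamma)/2}\ge1/b$. For $l<l_0$, we have $f_n(u)/u\ge T/(l_0(1+\psi(T)))\to\infty$. ∎

**Proposition 5.4.** On $\mathcal E_1\cap\mathcal E_2$ and the event of Lemma 5.2, every walk on $[0,W]$ with at most $N^4$ jumps satisfies
$$\beta\int_0^Wh(X_t,t)\,dt\le K\Lambda(W+T)+\ell(X)\log z.\tag{11}$$

*Proof.* Choose $S$ as in Lemma 5.2, and define
$$R(t)=\frac{(1-\epsilon)T}{N}\sum_{e\in S\text{ active at }t}\frac{\phi(l_e)}{l_e}.$$
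By (9),
$$\int_0^WR(t)\,dt\le T+\frac\zeta K\big(\tau x\,\ell(X)+W_0(X)\big).\tag{12}$$

Fix $t$ and write $\mathcal C=\mathcal C(X_t,t)$. Apply Lemma 5.2 also to the walk that occupies $X_t$ for the single instant $t$. This gives a set $S_t$ with $\sum_{e\in S_t}\phi(l_e)\le N/(1-\epsilon)$.

At most $2|\mathcal C|/D_0$ heavy nodes lie within distance two of $X_t$. Each has fewer than $D$ active contacts outside $S$, and fewer than $D$ outside $S_t$. Hence $\mathcal C'=\mathcal C\cap S\cap S_t$ satisfies $|\mathcal C'|\ge(1-4/\log N)|\mathcal C|$.

Summing Lemma 5.3 over $\mathcal C'$ and using (10), we get
$$(1-\epsilon)\phi(T)|\mathcal C'|\le\frac{N(a+bR(t))}{1-\epsilon}\le\frac{c_\gamma N(1+R(t))^2}{1-\epsilon}.$$
Together with (5), (8) and $K(1-\epsilon)^3>1$, this yields
$$\beta h(X_t,t)\le K\Lambda(1+R(t)).$$
Integrate over the times at which $h>0$, which have measure $W-W_0(X)$. Using (12) and $\zeta\le K$ gives (11). ∎

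*Proof of the upper bounds.* The series expansion of $\Phi$ writes $\Phi_{wv}(W)$ as the mass of the walks from $v$ to $w$. Here each sequence of $j$ jumps between nodes carries the measure $\beta^jdt_1\cdots dt_j$. On $\mathcal E_1$, walks with more than $N^4$ jumps contribute a matrix of norm at most
$$\sum_{j>N^4}(\beta NW)^j/j!\le1.$$

Let $\Psi(0)=I$ and
$$\dot\Psi=\beta\big(zG(t)+H(t)-z\rho I-\operatorname{diag}h(\cdot,t)\big)\Psi.$$
By (6) and (7), the coefficient matrix is negative semidefinite, so $\|\Psi(W)\|\le1$. The matrix $\Psi(W)$ has the same expansion as $\Phi(W)$, with each walk multiplied by
$$z^{\ell(X)}\exp\Big(-\beta z\rho W-\beta\int_0^Wh(X_t,t)\,dt\Big).$$
The norm is monotone on nonnegative matrices. Proposition 5.4 therefore gives, with probability $1-o(1/N)$,
$$\|\Phi(W)\|\le1+\exp\big(K\Lambda(W+T)+\beta z\rho W\big).$$

On the exceptional event, use $\log\|\Phi(W)\|\le\beta NW$ if $\mathcal E_1$ holds, and $\log\|\Phi(W)\|\le\beta nW$ otherwise. Since $T=o(W)$ and $z\rho=o(\Lambda)$, inequality (1) gives $\lambda(\mathcal G)\le(K+o(1))\Lambda$. Let $K\downarrow1$. ∎

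### 5.3 Lower Bounds

The network is now $\mathcal G_n^{(\chi)}$. The parameters $\epsilon$, $T$ and $W$ are chosen afresh. Fix $\epsilon\in(0,1/10)$.

If $\chi=1$, designate $\lfloor nN^{-11}\rfloor$ nodes as *gates* and call the rest ordinary. If $\chi=2$, designate one gate in each household. In both cases, at least $n(1-N^{-10})$ nodes are ordinary. The contact rate is $\nu/n$ between ordinary nodes, and at least $\nu/(2n)$ between a gate and an ordinary node.

Fix $l_1$ with $\Pr(L\le l_1)>0$. A contact is *short* if its duration lies in $[1/\Lambda,l_1]$. This has probability bounded away from zero.

A *trip* alternates waiting at nodes with crossings. Each crossing occupies a time interval of length $1/\Lambda$ covered by the contact crossed. A trip from $(v,s)$ to $(w,t)$ with $k$ crossings shows that $\Phi_{wv}(t,s)\ge(\beta/\Lambda)^k$. Define its *price* as
$$P=\Lambda(t-s)+k\log(\Lambda/\beta).$$
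Then
$$\log\Phi_{wv}(t,s)\ge\Lambda(t-s)-P,\qquad t-s\le P/\Lambda.\tag{13}$$

We reveal the network by successive tests of regions in the space of pairs, starting times and durations. Untested regions remain independent Poisson processes.

**Lemma 5.5.** Let $w$ be a gate and $t$ a time. Let $O$ be a set of at least $n(1-2N^{-10})$ ordinary nodes. With probability $1-o(1)$, uniformly in these choices, an exploration finds $\lceil n^{1-\epsilon}\rceil$ nodes of $O$, each reached from $(w,t)$ by a trip of price at most $(1-\epsilon/2)\Lambda N\tau$.

The exploration tests only short contacts between $w$ and $O$, and contacts within $O$ that have an end among the nodes found. All tested contacts start before $t+N\tau$.

*Proof.* Generation zero consists of the nodes of $O$ that have a short contact with $w$ starting in $[t,t+\epsilon N\tau/8]$. With probability $1-o(1)$, its size satisfies $Z_0\asymp N\tau$. Condition on this generation.

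Put $\sigma=(\log\Lambda)/\Lambda$. A node $v$ of generation $i$, reached at time $t_v$, tests contacts to unreached nodes of $O$ as follows.

- In step $i+1$, it tests contacts covering $[t_v,t_v+1/\Lambda]$.
- In step $i+1+j$, for $j\ge1$, it tests contacts of duration at least $1/\Lambda$ that start in $(t_v+(j-1)\sigma,\ t_v+j\sigma]$.

Nodes found in step $j$ form generation $j$. Each is reached by crossing one discovering contact as early as possible. Its trip has price at most
$$\epsilon\Lambda N\tau/8+(j+1)(\log\Lambda+O(1)).\tag{14}$$

The tested regions are disjoint. Their intensities per pair are $a_1/n$ and $a_2/n$, where
$$a_1=\nu E[(L-1/\Lambda)_+]\in[d-\nu/\Lambda,\ d],\qquad a_2=\nu\sigma\Pr(L\ge1/\Lambda)\sim\nu\sigma.$$
Let $Z_j$ be the size of generation $j$, and put $Y_j=\sum_{i<j}Z_i$. Stop when $Y_j+Z_j\ge n^{1-\epsilon}$, discarding any surplus from the last generation.

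Before stopping, $Z_{j+1}$ is conditionally binomial. Each unreached node is found with probability $1-e^{-(a_1Z_j+a_2Y_j)/n}$. The conditional mean of $Z_{j+1}$ therefore lies between $1-3N^{-10}$ and $1$ times $a_1Z_j+a_2Y_j$. Its conditional variance is at most its mean.

Let $g>0$ solve $g(1+g-a_1)=a_2$. Then
$$g\sim\frac{\nu\sigma}{1-d}\quad(d<1),\qquad g\sim\sqrt{\nu\sigma}\quad(d=1),\qquad g\to d-1\quad(d>1).$$
In every case, $\log(1+g)\sim\sigma/\tau$ and $a_2/g\le1$.

Define $M_j=Z_j+(a_2/g)Y_j$, so that $M_j\le Y_j+Z_j$. The equation for $g$ shows that the conditional mean of $M_{j+1}$ is $\Gamma_jM_j$, where
$$(1-3N^{-10})(1+g)\le\Gamma_j\le1+g.$$
In particular, $\Gamma_j\ge1+g/2$. The conditional variance of $M_{j+1}$ is at most $\Gamma_jM_j$.

Thus $M_j/\prod_{i<j}\Gamma_i$, stopped with the exploration, is a martingale with mean $Z_0$. Its variance is at most
$$Z_0\sum_{j\ge1}(1+g/2)^{-j}=2Z_0/g.$$
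Since $gZ_0\ge c\sigma N\to\infty$, Chebyshev's inequality shows that at any fixed step it is at least $Z_0/2$ with probability $1-o(1)$.

Take $J=\lceil(1-3\epsilon/4)N\tau/\sigma\rceil\le N^2$. If the exploration has not stopped by step $J$, this event gives
$$M_J\ge\tfrac14(1+g)^J=n^{1-3\epsilon/4+o(1)},$$
a contradiction. So it stops by step $J$ with probability $1-o(1)$, and we abandon it otherwise. The price bound follows from (14) with $j\le J$. The bound on starting times follows from the same estimate. ∎

Let $u=(2-\gamma)/\gamma$ if $\gamma>0$, and $u=1/\epsilon$ if $\gamma=0$. Then
$$u\ge1,\qquad u^{1-\gamma/2}\ge(1-\epsilon)\sqrt{c_\gamma}\,(1+u).\tag{15}$$
Set
$$T=uN\tau,\qquad k=\Big\lfloor\frac{(1-4\epsilon)\chi^2N}{\log N+\chi\psi(T)}\Big\rfloor.$$

If $\chi=1$, a gate is a *trap at time $t$* when contacts covering $[t,t+T]$ join it to at least $k$ ordinary nodes. If $\chi=2$, fix $\lfloor\sqrt k\rfloor$ members of each household, including its gate. The gate is a trap when such contacts join all pairs of these members. The contacts involved are not short.

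**Lemma 5.6.** A gate $w$ is a trap at a given time $t$ with probability at least $n^{-1+2\epsilon}$. When it is,
$$\log\Phi_{ww}(t+T,t)\ge(1-4\epsilon)\Lambda(T+N\tau).\tag{16}$$

*Proof.* Since $\gamma<1$,
$$E[(L-T)_+]\ge\tfrac{\epsilon}{1+\epsilon}E[L;\,L\ge(1+\epsilon)T]\ge\theta,\qquad\text{where }\theta=c\,e^{-(1+\epsilon)\psi(T)}.$$
If $\chi=1$, the number of suitable neighbors is binomial with bounded mean at least $c\theta$. It equals $k$ with probability at least $c(c\theta/k)^k$. If $\chi=2$, at most $k/2$ independent edges are required, each with probability at least $c\theta/\sqrt N$.

Since $k=o(N)$, the logarithm of the probability is in both cases at least
$$-(1+\epsilon)(1-4\epsilon)N-o(N)\ge-(1-2\epsilon)N.$$

The star or clique has largest eigenvalue $\varrho\sim\sqrt k$, and $\Phi_{ww}(t+T,t)\ge N^{-1}e^{\beta\varrho T}$. By (4),
$$\beta^2k\sim(1-4\epsilon)u^{-\gamma}\Lambda^2/c_\gamma.$$
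Now (15) gives (16), because $(1-\epsilon)\sqrt{1-4\epsilon}>1-4\epsilon$ and $\log N=o(\Lambda T)$. ∎

*Proof of the lower bounds.* Fix an integer $m>6$ and put $W=mT$. Choose a gate $o$, and divide the other gates into $m$ batches of nearly equal size. Starting at $(o,0)$, perform the following round repeatedly, with a new batch each time.

1. Apply Lemma 5.5 from the current gate and time. Take for $O$ the ordinary nodes not found in earlier rounds. Let $t_v$ be the arrival time at a found node $v$.
2. For each gate $w$ in the batch, test for a short contact with some found node $v$ that starts in $[t_v,t_v+1]$. If there is one, choose one, cross it, and test whether $w$ is a trap at the arrival time.
3. Choose a gate that passes both tests, and stay there for time $T$.

No region is tested twice. Given part 1, the gates pass independently, each with probability at least $cn^{-\epsilon}n^{-1+2\epsilon}$. A batch contains at least $cnN^{-11}$ gates, so the round succeeds with probability $1-o(1)$.

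The trip to the new gate has price at most $\Lambda N\tau$. Hence the round has duration $t_*\in[T,T+N\tau]\subset[T,2T]$. By (13) and (16), the logarithm of the corresponding entry of $\Phi$ is at least
$$\Lambda(t_*-T)-\Lambda N\tau+(1-4\epsilon)\Lambda(T+N\tau)\ge(1-8\epsilon)\Lambda t_*.\tag{17}$$

Stop the rounds when the time first exceeds $W-6T$. This takes at most $m$ rounds and happens by time $W-4T$. Apply Lemma 5.5 once more. With probability $1-o(1)$, we obtain $\lceil n^{1-\epsilon}\rceil$ nodes, all reached by time $W-3T$. Every contact tested so far starts before $W-3T$.

The contact processes are invariant under time reversal. Apply Lemma 5.5 backward from $(o,W)$, using all ordinary nodes. With probability $1-o(1)$, it gives $\lceil n^{1-\epsilon}\rceil$ nodes with trips to $(o,W)$. These trips start after $W-T$ and have price at most $\Lambda T$. This exploration tests only contacts that end after $W-T$.

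Short contacts starting in $[W-2T,W-2T+1]$ are independent of the two explorations taken together. There are at least $cn^{2-2\epsilon}$ pairs between the two sets of nodes. Each pair carries such a contact with probability at least $c/n$. So one exists with probability $1-o(1)$.

Concatenate the rounds, the last forward trip, this contact, and the trip to $o$, waiting where necessary. By (13) and (17), with probability $1-o(1)$,
$$\log\Phi_{oo}(W)\ge(1-8\epsilon)\Lambda(W-6T)-3\Lambda T.$$
Since $\log\Phi_{oo}(W)\ge0$ always, (1) yields
$$\liminf_{n\to\infty}\lambda(\mathcal G_n^{(\chi)})/\Lambda\ge1-8\epsilon-9/m.$$
Let $m\to\infty$ and $\epsilon\downarrow0$. Together with Subsection 5.2, this proves Theorems 3.1 and 3.2. ∎

## 6 Conclusion and Discussion

For sparse undirected networks with Poisson contact arrivals and durations satisfying Assumption 2.2, we have found the leading term of the linearized stability threshold, both in the homogeneous case and in the worst case. A margin that grows with the network is unavoidable. Its correct size depends on the duration tail, which the conditions of [1] do not use, and changes discontinuously when the mean degree crosses one.

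The results are asymptotic in slowly growing quantities, and we make no claim about their accuracy at practical network sizes. The stability conditions imply extinction of the exact SIS process. The instability statements apply only to its linearization, which allows a single node to accumulate unbounded infection.

We have not treated directed networks, growing mean degree, or non-exponential gaps between contacts. Another open problem is to describe the window around $d=1$ in which the threshold passes between the three regimes.
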